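\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linktocpage]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\id}{id}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Nonlinear symmetries of equivariant models\\ occur only on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which continuous, possibly nonlinear, transformations are symmetries of all the functions in an equivariant model. Let a compact group act orthogonally on a finite-dimensional space. We prove that a nonzero continuous map commuting with the gradient of every invariant polynomial is an orbit-preserving linear isometry, except on ``round summands.'' On these the orbits split off a full sphere, and every odd self-map of that sphere is allowed. This computes the maximal symmetry non-uniqueness, in the sense of Portilheiro, of models given by gradients of invariant energies. For universal equivariant models it gives a nonlinear bicommutant theorem: if the identity component acts irreducibly, nonlinear symmetries exist exactly when the group acts transitively and not freely on the unit sphere. The main tool is an extension of the continuous case of Gleason's theorem from Hermitian matrices to every representation of every compact connected Lie group. No classification is used.
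\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation}
The equation $f\circ g=g\circ f$ can be read in two directions. In designing an equivariant network one fixes the transformations $g$ and solves for $f$. In learning a symmetry one is given functions $f$ and solves for $g$. Doing one after the other need not return the original group. Portilheiro \cite{Por22} calls the discrepancy a \emph{symmetry non-uniqueness}, and shows that it forces a tradeoff between universality and learnability of symmetries. He also identifies the maximal non-uniqueness when functions and transformations are both linear. Up to a degeneracy it is the group algebra, which is a bicommutant.

The framework of \cite{Por22} allows symmetries to act by arbitrary continuous maps, and some methods of symmetry discovery do search over nonlinear actions \cite{YDWY24}. This raises a question: \emph{if the true symmetry is linear but the learner is not told so, do the equivariant functions reveal it?} Invariant functions do not, since they are unchanged by any map that slides points along their orbits. In the most familiar example, equivariant functions do no better.

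\begin{example}
\label{ex-sphere}
The $O(n)$-equivariant maps $\R^n\to\R^n$ are the gated non-linearities $x\mapsto a(|x|)x$. Each of them commutes with
$$t_M(x)=\frac{|x|}{|Mx|}Mx,\qquad M\in SL_n(\R).$$
The maps $t_M$ form a faithful nonlinear action of $SL_n(\R)$, which for $n\ge3$ has exactly the same equivariant maps as $O(n)$. So the equivariant maps determine neither the linearity of the action nor the compactness of the group.
\end{example}

We show that for compact groups, spheres like this one are the only source of nonlinear symmetries.

\subsection{Summary of results}
Let $G$ be a closed subgroup of $O(V)$, with identity component $G^0$. We study two ansatzes of maps $V\to V$. The \emph{universal} ansatz consists of all continuous equivariant maps. The smaller \emph{conservative} ansatz consists of gradients of invariant functions, as in learned force fields \cite{C+17}. It includes the gradient descent step of every invariant loss.

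\begin{definition}[informal]
A \emph{round summand} is a $G^0$-invariant subspace $U$, of dimension at least two, such that each $G^0$-orbit is the product of a sphere in $U$ and an orbit in $U^\perp$.
\end{definition}

Round summands are rare. An irreducible summand is not round if it occurs more than once, or if $G^0$ is not transitive on its unit sphere. Our main result is the following.

\begin{informal}[\ref{thm-main}, informal]
The nonzero continuous maps commuting with the conservative ansatz are exactly the compositions of
\begin{enumerate}[label=(\roman*)]
\item linear isometries that preserve each orbit of $G$,
\item radial extensions of odd self-maps of the unit spheres of round summands.
\end{enumerate}
\end{informal}

After reviewing the geometry of orbits in Section \ref{sec-prelim}, we prove in Section \ref{sec-gleason} the statement about scalar functions on which this rests.

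\begin{informal}[\ref{thm-gleason}, informal]
A continuous function that is linear on the normal spaces of generic orbits is linear, up to adding functions of the round summands.
\end{informal}

Section \ref{sec-max} deduces the main result and two consequences.
\begin{itemize}
\item \emph{Universal models.} Without round summands, the nonzero continuous maps commuting with all equivariant maps form a compact linear group with the same orbits as $G$. When $G^0$ acts irreducibly, nonlinear maps appear if and only if $G$ acts transitively and not freely on the unit sphere (Corollary \ref{cor-universal}).
\item \emph{A single task.} Among transformations that commute with scaling, the gradient of one generic invariant energy has no more symmetries than the whole conservative ansatz (Proposition \ref{prop-generic}).
\end{itemize}

\subsection{Related work}

\subsubsection{Unintended symmetries}
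Ravanbakhsh, Schneider and P\'oczos \cite{RSP17} give conditions under which a parameter-sharing scheme has no more permutation symmetries than intended. Besides the group algebra, \cite{Por22} treats convolutions, where candidate symmetries act linearly on signals by moving their domain. Hume, Bamberger and Bronstein \cite{HBB26} study unintended symmetries in general under the name \emph{symmetry slippage}, and compute them exactly for sparse parameter-sharing networks. Our setting is complementary: the group is any compact linear group, and the candidates are all continuous maps.

\subsubsection{Automatic linearity}
For $U(n)$ acting on Hermitian matrices by conjugation, generic normal spaces are the maximal commuting subspaces. Theorem \ref{thm-gleason} is then the continuous case of Gleason's theorem \cite{Gle57}, and Theorem \ref{thm-main} is the continuous case of Uhlhorn's form of Wigner's theorem \cite{Uhl63}. Those classical results need no continuity, so we extend them in the representation and not in the regularity. The reduction to finite-dimensional spaces of functions is Gleason's, and the route from Gleason's theorem to Wigner's is well known \cite{Sem21}.

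Nonlinear preserver theorems for other sets of matrices are proved in \cite{CGT25}. Entov and Polterovich \cite{EP09} recast Gleason's theorem in terms of functions on a Lie algebra that are linear on abelian subalgebras; see also \cite{BH14}. All of these concern actions by conjugation. We know of no earlier statement for arbitrary representations. The new difficulty there is that a normal space to one orbit is in general not normal to the other orbits it meets.

We borrow several geometric ideas. Minimal generalized sections are due to Gorodski, Olmos and Tojeiro \cite{GOT04}, and the observation that irreducibility is visible in the orbit space is in \cite{GL14}. The first step of Lemma \ref{lem-hessian} uses the skew-symmetry of O'Neill's tensor \cite{ONe66}, much as in the study of horizontally affine functions on Carnot groups \cite{LMR23}. Lemma \ref{lem-smooth} was suggested by Wilking's duality theorem \cite{Wil07}.

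\section{Preliminaries}
\label{sec-prelim}
Section \ref{sec-commutants} phrases the question in terms of commutants. Section \ref{sec-orbits} collects facts about orbits. A reader who knows these need only look at Definitions \ref{def-round} and \ref{def-section}. All vector spaces are real, finite-dimensional and Euclidean.

\subsection{Commutants}
\label{sec-commutants}
Let $V\ne0$. For a set $\mathcal F$ of continuous maps $V\to V$, its \emph{commutant} is
$$\mathcal F'=\{t:V\to V\text{ continuous}: t\circ f=f\circ t\text{ for all }f\in\mathcal F\}.$$
No linearity or invertibility is assumed. For a closed subgroup $G\le O(V)$, the set $G'$ is the universal ansatz. It contains the conservative ansatz
$$\D=\{\nabla p: p\text{ a $G$-invariant polynomial}\},$$
so $G\subseteq G''\subseteq\D'$.

For continuous $s$ and $t$, the equation $t\circ f=f\circ s$ passes to pointwise limits in $f$. We may therefore replace either ansatz by any family of networks with the same pointwise closure. Since $\id\in\D$, the equation also forces the input and output transformations $s$ and $t$ to agree. Thus $\D'$ and $G''$ are the maximal symmetry non-uniquenesses at $G$, in the sense of \cite[Section 5]{Por22}, when all continuous coupled actions of semigroups are candidates.

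We write $\widetilde G$ for the compact group of all $\ell\in O(V)$ that map each $G$-orbit to itself.

\subsection{Orbits}
\label{sec-orbits}
Here $G$ is any compact Lie group acting orthogonally on $V$, with Lie algebra $\g$. We write $G_x$ for a stabilizer, $\g_x$ for its Lie algebra, and $V^{G_x}$ for its fixed subspace.

\subsubsection{Normal spaces}
The tangent space to the orbit of $x$ is $\g x$, and the \emph{normal space} is the linear subspace $\nu_x=(\g x)^\perp$. It contains $x$. If $z\in\nu_y$, then
\begin{equation}
\label{eq-sym}
\ip{Ay}{A'z}=\ip{Az}{A'y}\qquad\text{for all }A,A'\in\g,
\end{equation}
because the two sides differ by $\ip{[A,A']y}{z}$.

We call $x$ \emph{regular} if $G_x$ fixes $\nu_x$ pointwise. We use the principal orbit theorem \cite[Chapter IV]{Bre72} in the following form. The regular points form a dense open set, and their orbits have maximal dimension. A point is regular if and only if its stabilizer is conjugate to a subgroup of every other stabilizer. We also recall that invariant polynomials separate orbits.

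\begin{proposition}
\label{prop-orbits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $G^0$-orbit meets every normal space.
\item If $x$ is regular, each vector of $\nu_x$ is $\nabla p(x)$ for some invariant polynomial $p$.
\item Regular points are dense in any linear subspace that contains one.
\item Let $U$ be an invariant subspace. If $y$ is regular for $G$ on $U^\perp$, and $u$ is regular for $G_y$ on $U$, then $u+y$ is regular.
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), a point maximizing $\ip{\cdot}{x}$ on the orbit lies in $\nu_x$.

For (ii), let $\xi\in\nu_x$. The formula $g(x+\eta)\mapsto\ip{\xi}{\eta}$, for small $\eta\in\nu_x$, defines a smooth invariant function near $Gx$ with gradient $\xi$ at $x$. Cut it off, approximate it in $C^1$ by polynomials, and average over $G$. This shows that $\xi$ is in the closure of the linear subspace $\{\nabla p(x)\}$, and hence in that subspace.

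For (iii), let $x$ be regular and choose invariant polynomials whose gradients at $x$ are a basis of $\nu_x$. For $y$ outside an algebraic set not containing $x$, these gradients are independent and $\dim\g y$ is maximal. They then span $\nu_y$ and are fixed by $G_y$, so $y$ is regular.

For (iv), any point can be moved to a point $u'+y'$ with $G_{y'}\supseteq G_y$. Its stabilizer then contains $(G_y)_{u'}$, which contains a conjugate of $(G_y)_u=G_{u+y}$.
\end{proof}

If $\dim V\ge2$ and $G$ is not transitive on the unit sphere, then every normal space has dimension at least two. Otherwise some orbit would be open and closed in that sphere.

\subsubsection{Round summands}
\begin{definition}
\label{def-round}
A \emph{round summand} is a $G^0$-invariant subspace $U$ with $\dim U\ge2$, such that for every $y\in U^\perp$ the stabilizer of $y$ in $G^0$ is transitive on the unit sphere of $U$.
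\end{definition}

If $U$ is round, every $G^0$-orbit is preserved by $O(U)$, acting trivially on $U^\perp$. So every $G^0$-invariant subspace either contains $U$ or is orthogonal to it. The round summands $U_1,\dots,U_k$ therefore appear in every orthogonal decomposition of $V$ into $G^0$-irreducible subspaces. We write
$$V=V_0\oplus U_1\oplus\dots\oplus U_k,\qquad v=v_0+u_1+\dots+u_k,$$
where $V_0$ is the orthogonal complement of their sum.

\subsubsection{Generalized sections}
The following notion is that of \cite{GOT04}. We include proofs of the three properties we need.

\begin{definition}
\label{def-section}
A \emph{generalized section} is a linear subspace that contains a regular point, and contains $\nu_y$ for each of its regular points $y$.
\end{definition}

For example, $V$ itself is one.

\begin{proposition}
\label{prop-section}
Let $\Lambda$ be a generalized section of least dimension, and let $N=\{g\in G:g\Lambda=\Lambda\}$.
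\begin{enumerate}[label=(\roman*)]
\item $\Lambda$ lies in every generalized section with which it shares a regular point.
\item If $y$ and $gy$ are regular points of $\Lambda$, then $g\in N$.
\item If $V$ is irreducible under $G$, then $\Lambda$ is irreducible under $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Two generalized sections sharing a regular point intersect in a generalized section. This gives (i), and (ii) follows by applying (i) to $g^{-1}\Lambda$.

For (iii), let $y,z\in\Lambda$ be regular. If $g$ maximizes $\ip{gy}{z}$, then $gy\in\nu_z\subseteq\Lambda$, so $g\in N$. By density,
$$\max_{g\in G}\ip{gy}{z}=\max_{g\in N}\ip{gy}{z}\qquad\text{for all }y,z\in\Lambda.$$
Suppose $y$ and $z$ lie in orthogonal $N$-invariant subspaces of $\Lambda$. Applying this equality to $y$ and $-y$ gives $Gy\perp z$. So $y=0$ or $z=0$.
\end{proof}

\section{A Gleason theorem for representations}
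\label{sec-gleason}
We call a map on $V$ \emph{normally linear} if its restriction to $\nu_x$ is linear for every regular $x$. By Proposition \ref{prop-orbits}(i), such a map $\varphi$ is \emph{homogeneous}, meaning $\varphi(cv)=c\varphi(v)$ for all $c\in\R$.

\begin{theorem}
\label{thm-gleason}
Let a compact connected Lie group act orthogonally on $V$. A continuous function $\varphi:V\to\R$ is normally linear if and only if
$$\varphi(v)=\lambda(v_0)+\varphi_1(u_1)+\dots+\varphi_k(u_k),$$
with $\lambda$ linear on $V_0$ and each $\varphi_i$ continuous and homogeneous on the round summand $U_i$.
\end{theorem}

The Peter--Weyl theorem reduces this to a statement about equivariant maps into a second representation. In Section \ref{sec-derivative} we show that the derivative of such a map is constant on a generalized section. Section \ref{sec-irreducible} treats irreducible $V$, and Section \ref{sec-general} completes the proof.

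\subsection{The derivative along a section}
\label{sec-derivative}
Let a compact Lie group $G$, not necessarily connected, act orthogonally on $V$ and $W$. Let $F:V\to W$ be equivariant and normally linear, and let $x$ be regular. The map $G\times\nu_x\to V$ given by $(g,\xi)\mapsto g\xi$ is a submersion at $(\id,x)$, and $F(g\xi)=gF(\xi)$ is smooth in $(g,\xi)$. So $F$ is smooth on the regular set. Put
$$L=dF_x,\qquad B=d^2F_x,\qquad \delta(A)=AL-LA\quad(A\in\g).$$
Normal linearity says that $L=F$ on $\nu_x$ and $B(\nu_x,\nu_x)=0$. Differentiating $F(gx)=gF(x)$ and $dF_{gx}=gLg^{-1}$ in $g$ gives
\begin{equation}
\label{eq-hessian}
\delta(A)x=0,\qquad B(Ax,v)=\delta(A)v\quad\text{for all }v\in V.
\end{equation}

\begin{lemma}
\label{lem-hessian}
For $\xi\in\nu_x$ we have $B(\xi,\cdot)=0$. In particular $\delta(A)\xi=0$ for all $A\in\g$.
\end{lemma}
\begin{proof}
Fix $\omega\in W$ and let $\varphi=\ip{F}{\omega}$.

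\emph{Step 1.} Let $y$ be any regular point with $\xi\in\nu_y$. The functional $d^2\varphi_y(\xi,\cdot)$ vanishes on $\nu_y$, so it equals $\ip{Py}{\cdot}$ for some $P\in\g$. We claim that
\begin{equation}
\label{eq-third}
\ip{P\xi}{\eta}=0\quad\text{and}\quad d^3\varphi_y(\xi,\xi,\eta)=0\qquad\text{for all }\eta\in\nu_y.
\end{equation}
Let $X_1,X_2$ be gradients of invariant polynomials with values $\xi,\eta$ at $y$. Differentiating $\ip{X_i(v)}{Av}=0$ at $y$ gives, for all $A\in\g$,
$$\ip{\partial_\xi X_1}{Ay}=0,\qquad \ip{\partial_\eta X_1}{Ay}=\ip{A\xi}{\eta}=-\ip{\partial_\xi X_2}{Ay}.$$
In particular $\partial_\xi X_1\in\nu_y$. Now differentiate the identity $d^2\varphi(X_1,X_1)=0$ along $\eta$, and the identity $d^2\varphi(X_1,X_2)=0$ along $\xi$. We obtain
$$d^3\varphi_y(\xi,\xi,\eta)+2\ip{P\xi}{\eta}=0,\qquad d^3\varphi_y(\xi,\xi,\eta)-\ip{P\xi}{\eta}=0,$$
which proves \eqref{eq-third}.

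\emph{Step 2.} For small $s$ the point $x_s=x+s\xi$ is regular, and $\xi\in\nu_{x_s}$. As $\dim\g x_s$ is constant, we can write
$$w(s):=\tfrac{d}{ds}\nabla\varphi(x_s)=P(s)x_s$$
with $P(s)\in\g$ smooth in $s$. By \eqref{eq-third}, both $P(s)\xi$ and $w'(s)$ lie in $\g x_s$. For $A\in\g$, the function $\ip{\nabla\varphi(x_s)}{Ax_s}=\ip{ALx_s}{\omega}$ is affine in $s$. Differentiating twice and using \eqref{eq-sym},
$$0=\ip{w'}{Ax_s}+2\ip{Px_s}{A\xi}=\ip{w'+2P\xi}{Ax_s}.$$
Hence $w'=-2P\xi$. Also $w'=P'x_s+P\xi$, so $P'x_s=-3P\xi$. Differentiating this $j$ times at $s=0$ gives
$$P^{(j+1)}(0)\,x=-(j+3)\,P^{(j)}(0)\,\xi\qquad(j\ge0).$$
So the span $\mathfrak m$ of all the $P^{(j)}(0)$ satisfies $\mathfrak m\xi\subseteq\mathfrak mx$ and $w(0)\in\mathfrak mx$.

\emph{Step 3.} The operator $Ax\mapsto A\xi$ on $\mathfrak mx$ is well defined because $x$ is regular, and it is symmetric by \eqref{eq-sym}. Let $Ax$ be an eigenvector with eigenvalue $c$. Then $A$ annihilates $z=\xi-cx\in\nu_x$. By equivariance it annihilates $F(z)=Lz$, so $\delta(A)z=0$. Now \eqref{eq-hessian} gives $\delta(A)\xi=0$, and so
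$$\ip{w(0)}{Ax}=\ip{\delta(A)\xi}{\omega}=0.$$
The eigenvectors span $\mathfrak mx$, so $w(0)=0$. As $\omega$ was arbitrary, $B(\xi,\cdot)=0$.
\end{proof}

\begin{lemma}
\label{lem-Z}
The subspace $Z=\{y\in V:\delta(A)y=0\text{ for all }A\in\g\}$ is a generalized section containing $x$. On it $F=L$, and $dF_y=L$ at each of its regular points. Moreover $Ax\in Z$ if and only if $\delta(A)=0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-hessian}, $\nu_x\subseteq Z$. The symmetry of $B$ gives $\delta(A')Ax=\delta(A)A'x$. So $Ax\in Z$ if and only if $\delta(A)$ vanishes on $\g x$. Since $\delta(A)$ always vanishes on $\nu_x$, this proves the last claim.

The compact group $K=\{g:gL=Lg\}$ preserves $Z$ and has Lie algebra $\mathfrak k=\ker\delta$. We have shown that $Z=\nu_x\oplus\mathfrak kx$. Thus $\nu_x$ is the normal space at $x$ for the action of $K$ on $Z$, and $Z=K\nu_x$ by Proposition \ref{prop-orbits}(i). Since $F$ and $L$ are $K$-equivariant and agree on $\nu_x$, they agree on $Z$.

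Let $y\in Z$ be regular, and suppose first that $Z+\g y=V$. The maps $dF_y$ and $L$ agree on $Z$, and $dF_y(Ay)=ALy=LAy$. So $dF_y=L$. Lemma \ref{lem-hessian}, applied at $y$, then gives $\nu_y\subseteq Z$. The condition $Z+\g y=V$ holds outside a proper algebraic subset of $Z$. By continuity both conclusions hold at every regular $y\in Z$.
\end{proof}

In particular, $F$ is linear as soon as $\delta=0$. The next lemma settles the case in which $F$ is smooth also at non-regular points.

\begin{lemma}
\label{lem-smooth}
If $F$ is smooth on $V\setminus\{0\}$ and $\dim\nu_x\ge2$, then $F$ is linear.
\end{lemma}
\begin{proof}
Suppose $Z\ne V$, and choose $\xi\in\nu_x\setminus\R x$. By \eqref{eq-sym}, the bilinear form $(Ax,A'x)\mapsto\ip{A\xi}{A'x}$ on $Z^\perp\subseteq\g x$ is symmetric. Let $Ax\in Z^\perp$ be a nonzero eigenvector with eigenvalue $c$. Then $z=\xi-cx$ is a nonzero point of $Z$ with $Az\in Z$.

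By density of regular points, $dF=L$ on $Z\setminus\{0\}$. So the derivative of $dF$ at $z$ in the direction $Az$ vanishes. By equivariance that derivative is $\delta(A)$. Hence $Ax\in Z$, a contradiction.
\end{proof}

\subsection{Irreducible representations}
\label{sec-irreducible}
\begin{proposition}
\label{prop-irreducible}
Let $G$ be connected, let $V$ and $W$ be irreducible, and suppose the normal spaces in $V$ have dimension at least two. Then every equivariant normally linear map $F:V\to W$ is linear.
\end{proposition}

The idea is to measure how far $dF$ is from an isometry. If the defect vanishes, a comparison of Casimir operators applies. If it does not, the representation must be \emph{polar} \cite{Dad85}: some generalized section is orthogonal to all the orbits it meets.

\begin{proof}
Take $\Lambda$ and $N$ as in Proposition \ref{prop-section}, and use the notation above at a regular $x\in\Lambda$. By Lemma \ref{lem-Z} and minimality, $\Lambda\subseteq Z$. For $n\in N$ we have $nLn^{-1}=dF_{nx}=L$. So $|Ly|^2$ is an $N$-invariant quadratic form on $\Lambda$, and by Proposition \ref{prop-section}(iii) it is a multiple of $|y|^2$.

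If the multiple is zero then $F=0$. Otherwise we rescale, so that $|F(v)|=|v|$ on $G\Lambda=V$. Differentiating $|F|^2$ at a regular $y\in\Lambda$ gives $L^TLy=y$. Thus the symmetric operator
$$D=L^TL-\id$$
vanishes on $\Lambda$. It also commutes with $N$.

Let $y,z\in\Lambda$, $v\in V$ and $A,A'\in\g$. Since $LA'y=A'Ly$, we have $\delta(A)A'y=AA'Ly-LAA'y$. As $\delta([A,A'])y=0$, it follows that
\begin{equation}
\label{eq-swap}
\delta(A)A'y=\delta(A')Ay.
\end{equation}
Using $ALz=LAz$ and $L^TLz=z$, we also find
\begin{equation}
\label{eq-defect}
\ip{Lz}{\delta(A)v}=-\ip{LAz}{Lv}+\ip{Az}{v}=-\ip{DAz}{v}.
\end{equation}
Taking $v=A'y$ in \eqref{eq-defect} and applying \eqref{eq-swap} gives
\begin{equation}
\label{eq-Dsym}
\ip{DAy}{A'z}=\ip{DAz}{A'y}.
\end{equation}

\emph{Case 1: $D=0$.} The form $b(u,v,v')=\ip{B(u,v)}{Lv'}$ is symmetric in $u,v$. It vanishes for $u\in\nu_x$, and for $u=Ax$ it equals $\ip{(L^TAL-A)v}{v'}$. So it is also antisymmetric in $v,v'$, which forces $b=0$. Thus $\delta(A)v\perp LV$, and
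$$|ALv|^2=|\delta(A)v|^2+|Av|^2.$$
Sum this over a basis $A_i$ of $\g$ that is orthonormal for an invariant inner product. The symmetric equivariant operator $-\sum A_i^2$ acts on $V$ and $W$ by scalars $c_V$ and $c_W$. We obtain $\sum_i|\delta(A_i)v|^2=(c_W-c_V)|v|^2$. The left side vanishes on $\Lambda$, so $c_W=c_V$ and $\delta=0$.

\emph{Case 2: $D\ne0$.} Let $Y$ be the image of $D$, and $\pi$ the orthogonal projection onto it. For regular $y\in\Lambda$ we have $Y\subseteq\Lambda^\perp\subseteq\g y$. If $\pi Ax=0$ and $y\in\Lambda$, then \eqref{eq-Dsym} with $z=x$ gives $DAy\perp\g x$, so $\pi Ay=0$. We may therefore define operators $R_y$ on $Y$, depending linearly on $y\in\Lambda$, by
$$R_y(\pi Ax)=\pi Ay.$$
Here $R_x=\id$. The image of $R_y$ is $\pi\g y$, so $R_y$ is invertible when $y$ is regular.

Equation \eqref{eq-Dsym} says that $R_z^TDR_y=R_y^TDR_z$. With $z=x$ this gives $R_y^TD=DR_y$, and hence $DR_zR_y=DR_yR_z$. As $D$ is invertible on $Y$, the $R_y$ commute. Triangularize them simultaneously over $\mathbb C$. The diagonal entries are real-linear maps $\alpha_j:\Lambda\to\mathbb C$ with $\alpha_j(x)=1$.

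We show that the $\alpha_j$ are real. Let $y\in\Lambda$ be regular and $\xi\in\nu_y$. For vectors $Ay,A'y\in Y$ we have $\ip{R_\xi R_y^{-1}Ay}{A'y}=\ip{A\xi}{A'y}$. So $R_\xi R_y^{-1}$ is symmetric by \eqref{eq-sym}, and its eigenvalues $\alpha_j(\xi)/\alpha_j(y)$ are real. It follows that $\{y\in\Lambda:\alpha_j(y)\in\R\}$ is a generalized section. By minimality it is all of $\Lambda$.

The set $\{y\in\Lambda:\pi\g y\ne Y\}$ is therefore the union of the hyperplanes $\ker\alpha_j$. It is $N$-invariant, so $N$ permutes the finitely many unit normals of these hyperplanes. By irreducibility the normals span $\Lambda$, so $N$ acts on $\Lambda$ through a finite group. Hence $Gx\cap\Lambda=Nx$ is finite. This intersection is transverse at $x$, of dimension $\dim\Lambda-\dim\nu_x$. We conclude that $\Lambda=\nu_y$ for every regular $y\in\Lambda$, and so $\g\Lambda\perp\Lambda$.

Appendix \ref{app-polar} shows that $\delta=0$ in this situation too. So in either case $F$ is linear.
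\end{proof}

\subsection{General representations}
\label{sec-general}
\begin{proof}[Proof of Theorem \ref{thm-gleason}]
If $v$ is regular then each $u_i\ne0$, and $\g v$ contains the orthogonal complement of $u_i$ in $U_i$. So $\nu_v$ projects into the line $\R u_i$. This shows that functions of the stated form are normally linear.

Conversely, let $\varphi$ be continuous and normally linear, and let $U$ be an invariant subspace. Both $u\in U$ and $y\in U^\perp$ lie in $\nu_{u+y}$. Therefore
\begin{equation}
\label{eq-split}
\varphi(u+y)=\varphi(u)+\varphi(y),
\end{equation}
first when $u+y$ is regular, and then everywhere by continuity. It remains to show that $\varphi$ is linear on each irreducible subspace $U$ that is not round. By homogeneity we may assume $\dim U\ge2$.

The continuous normally linear functions form a Banach space $Q$, with the supremum norm on the unit sphere, and $G$ acts continuously on it. By the Peter--Weyl theorem, the finite-dimensional irreducible subspaces of $Q$ have dense span. So it suffices to treat functions in one such subspace $W$. Give $W$ an invariant inner product, and define $F:V\to W$ by $\ip{F(v)}{\psi}=\psi(v)$. This map is equivariant and normally linear, and it satisfies \eqref{eq-split}. We must show that $F|_U$ is linear.

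Let $u+y$ be regular. Then $u-y$ is regular, since it has the same stabilizer. For $\xi\in U$ and $\eta\in U^\perp$, we have $\xi+\eta\in\nu_{u+y}$ if and only if $\xi-\eta\in\nu_{u-y}$. So
$$2F(\xi)=F(\xi+\eta)+F(\xi-\eta)$$
depends linearly on $\xi+\eta\in\nu_{u+y}$. Hence $F$ is linear on the projection of $\nu_{u+y}$ to $U$. That projection is the orthogonal complement in $U$ of $\g(u+y)\cap U=\g_yu$.

By Proposition \ref{prop-orbits}(iv), it follows that $F|_U$ is normally linear for $G_y$ whenever $y$ is regular in $U^\perp$. It is also normally linear for $G$. Indeed, exchanging $U$ and $U^\perp$ in that proposition shows that every regular $u\in U$ extends to a regular $u+y$, and $\g_yu\subseteq\g u$.

If $G$ is not transitive on the unit sphere of $U$, then Proposition \ref{prop-irreducible} applies. If $G$ is transitive on it, then $F|_U$ is smooth away from the origin, being equivariant and homogeneous. Since $U$ is not round, $G_y$ is not transitive on the sphere for regular $y\in U^\perp$. So Lemma \ref{lem-smooth} applies to $G_y$.
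\end{proof}

\section{Maximal non-uniqueness among continuous actions}
\label{sec-max}
We return to a closed subgroup $G\le O(V)$, which may be disconnected. We compute $\D'$ in Section \ref{sec-conservative}, apply the result to $G''$ in Section \ref{sec-universal}, and consider a single function in Section \ref{sec-single}.

\subsection{Conservative models}
\label{sec-conservative}
For a subspace $U$, let $\M(U)$ be the monoid of continuous homogeneous maps $\tau:U\to U$ with $|\tau(u)|=|u|$. These are the radial extensions of the odd self-maps of the unit sphere.

\begin{theorem}
\label{thm-main}
A nonzero continuous map $t:V\to V$ belongs to $\D'$ if and only if
$$t=\ell\circ(\id_{V_0}\oplus\tau_1\oplus\dots\oplus\tau_k)$$
for some $\ell\in\widetilde G$ and $\tau_i\in\M(U_i)$. In particular, $\D'$ contains a nonlinear map if and only if $V$ has a round summand.
\end{theorem}

The link with Theorem \ref{thm-gleason} is the following local description.

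\begin{lemma}
\label{lem-local}
Let $t\ne0$ be continuous and commute with $\nabla(|\cdot|^2p)$ for every invariant polynomial $p$. Then $t$ maps each orbit into itself. If $x\ne0$ is regular and $t(x)=gx$ with $g\in G$, then $t=g$ on $\nu_x$. Moreover $t\in\D'$.
\end{lemma}
\begin{proof}
Constant $p$ shows that $t$ is homogeneous, so $t(0)=0$. Fix $x$ and $p$, and put $z=t(x)$ and $r=|\cdot|^2(p-p(x))^2$. The gradients of $r$ and of $|\cdot|^2r$ vanish at $x$, and hence at $z$. By the product rule $r(z)z=0$. Since invariants separate orbits, either $z=0$ or $z\in Gx$. So on the unit sphere $|t|$ is a continuous even function with values in $\{0,1\}$. It is therefore constant, and as $t\ne0$ the map $t$ preserves orbits.

Let $x\ne0$ be regular with $t(x)=gx$, and let $\xi=\nabla p(x)\in\nu_x$. The polynomial $q=|\cdot|^2(p-p(x))/|x|^2$ has $\nabla q(x)=\xi$. So $t(\xi)=\nabla q(gx)=g\xi$. This also shows that $t(\nabla p(x))=\nabla p(t(x))$ on a dense set of $x$, so $t\in\D'$.
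\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
An element of $\widetilde G$ is an isometry fixing each invariant polynomial, so it commutes with their gradients. An invariant polynomial depends on $u_i$ only through $|u_i|^2$. Its gradient thus has the form $b+\sum a_iu_i$, where $b\in V_0$ and $a_i\in\R$ depend only on $v_0$ and the norms $|u_j|$. Such a map commutes with $\id\oplus\tau_1\oplus\dots\oplus\tau_k$.

Conversely, let $t\in\D'$ be nonzero, and fix a regular $x\ne0$. After composing with an element of $G$ we may assume $t(x)=x$. For $h\in G^0$, connectedness gives $t(hx)=h'x$ with $h'\in G^0$. By Lemma \ref{lem-local}, $t(h\xi)=h'\xi$ for all $\xi\in\nu_x$. Since $G^0\nu_x=V$, the map $t$ preserves each $G^0$-orbit. In particular it preserves norms, and it maps $V_0$ and each $U_i$ into itself.

By the same lemma, $t$ is linear on $\nu_y$ for a dense set of $y$. The space $\nu_y$ varies continuously where orbits have maximal dimension, so $t$ is normally linear for $G^0$. Applying Theorem \ref{thm-gleason} to its coordinates gives $t=\ell_0\oplus\tau_1\oplus\dots\oplus\tau_k$, with $\ell_0\in O(V_0)$ and $\tau_i\in\M(U_i)$. Put $\ell=\ell_0\oplus\id$. For each $v$, the points $\ell(v)$ and $t(v)$ differ by an element of $\prod O(U_i)$. They therefore lie in the same orbit, and $\ell\in\widetilde G$.
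\end{proof}

\begin{example}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $SO(3)$ act on configurations of $n$ points in $\R^3$. For $n=1$ we recover Example \ref{ex-sphere}. For $n\ge2$ there is no round summand. The nonzero continuous symmetries of all conservative force fields then form $O(3)$ if $n=2$, and $SO(3)$ if $n\ge3$.
\item Let $U(n)$ act on Hermitian matrices. There is a round summand only for $n=2$, namely the traceless matrices. This is the familiar exception to the theorems of Gleason and Uhlhorn.
\item Let $O(m)\times O(n)$ act on $m\times n$ matrices, with $2\le m\le n$. If $n\ge3$, a continuous map that commutes with gradient descent on every invariant polynomial loss is linear. This fails for $m=n=2$, where the conformal and anticonformal matrices are two round summands.
\end{enumerate}
\end{example}

\subsection{Universal models}
\label{sec-universal}
\begin{corollary}[Nonlinear bicommutant]
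\label{cor-universal}
Every nonzero element of $G''$ has the form given in Theorem \ref{thm-main}. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $V$ has no round summand, then $G''\setminus\{0\}$ is a compact group between $G$ and $\widetilde G$.
\item If $G=\widetilde G$, then $G''$ contains a nonlinear map if and only if $V$ has a round summand.
\item If $G^0$ acts irreducibly, then $G''$ contains a nonlinear map if and only if $G$ acts transitively and not freely on the unit sphere.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim holds because $G''\subseteq\D'$. In (i), the set $G''\setminus\{0\}$ is a closed submonoid of the compact group $\widetilde G$, and so is a group.

For (ii), let $U$ be round, so that $O(U)\le G$. Equivariance under $O(U)$ forces each $f\in G'$ to have the form $f(u+y)=a(|u|,y)u+b(|u|,y)$, with $a$ scalar and $b\in U^\perp$. Such maps commute with $\tau\oplus\id$ for all $\tau\in\M(U)$.

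In (iii), by (i) we need only consider $\dim V\ge2$ and $G$ transitive on the sphere. Suppose the action on the sphere is free, and fix a unit vector $x$. For any $z\in V$, the formula $f(cgx)=cgz$ for $c\ge0$ defines an element of $G'$. If $t\in G''$ is nonzero, then $t(x)=gx$ for some $g$, and $t(z)=t(f(x))=f(gx)=gz$. So $t=g$.

Suppose the action is not free. For $v\ne0$, the space $\Sigma(v)=V^{G_v}$ is a proper subspace that contains $v$ and varies continuously with $v$. All these stabilizers are conjugate, so $\Sigma(z)=\Sigma(v)$ for every nonzero $z\in\Sigma(v)$. Choose $A\in\g$ and $x$ with $e^Ax\ne x$, and choose $z\notin\Sigma(x)$. Let $\theta$ be a continuous function on the Grassmannian that equals $1$ at $\Sigma(x)$ and vanishes near $\Sigma(z)$. Define
$$t(v)=e^{\theta(\Sigma(v))A}\,v,\qquad t(0)=0.$$
Every $f\in G'$ has $f(0)=0$ and $f(v)\in\Sigma(v)$, so $t\in G''$. The map $t$ is the identity near $z$ but moves $x$, so it is not linear.
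\end{proof}

The group in (i) can differ from either bound. For Hermitian matrices with $n\ge3$ it contains transposition, which is not in $G$. For $SO(3)$ on two points it omits the reflections, because the cross product is equivariant.

\subsection{A single force field}
\label{sec-single}
A single function $f$ usually has extra symmetries, for instance $f$ itself. For generic gradient fields, requiring symmetries to commute with one scaling removes all of them. The proof is a Baire argument of the kind used for hypercyclic operators.

\begin{proposition}
\label{prop-generic}
For a residual set of $E$ in the Fr\'echet space of smooth invariant functions, the nonzero continuous maps commuting with both $\nabla E$ and $x\mapsto2x$ are exactly those of Theorem \ref{thm-main}.
\end{proposition}
\begin{proof}
Each $\nabla E$ is a pointwise limit of elements of $\D$, which gives one inclusion. For the other, let $r=|\cdot|^2p$ with $p$ an invariant polynomial, and let $m\ge1$. Let $O_{r,m}$ be the open set of $E$ such that, for some $j\ge0$,
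$$\max_{|x|\le m}\big|2^{-j}\nabla E(2^jx)-\nabla r(x)\big|<1/m.$$
We show it is dense. Given $E_0$, let $\chi$ be a radial cutoff equal to $1$ on a large ball. Put $r_j(x)=4^jr(2^{-j}x)$ and $E=r_j+\chi(E_0-r_j)$. Then $E=E_0$ on the ball. The functions $r_j$ are bounded in $C^1$ on the support of $\chi$, so the maximum above is $O(2^{-j})$.

Intersect the sets $O_{r,m}$ over all $m$, and over a countable set of $p$ that is dense among the invariant polynomials of each bounded degree. Let $E$ lie in the intersection. A map $t$ as in the statement commutes with each $x\mapsto2^{-j}\nabla E(2^jx)$. Taking limits, it commutes with $\nabla(|\cdot|^2p)$ for every invariant $p$. So $t\in\D'$ by Lemma \ref{lem-local}.
\end{proof}

\section{Future work}
For conservative models our description is complete. For universal models it confines nonlinearity to round summands, but it does not say which round summands of a general reducible representation actually carry nonlinear symmetries. This cannot be read off from the orbits, as $SO(2)$ and $O(2)$ acting on $\R^2$ already show.

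We have assumed continuity throughout. Gleason's theorem holds for bounded functions, and we do not know whether Theorem \ref{thm-gleason} does in general. Such an extension would bear on the actions on underlying sets that are also allowed in \cite{Por22}.

Finally, non-compact groups will need a different statement. The Lie algebra $\mathfrak{sp}(2n,\R)$ carries continuous nonlinear functions that are linear on all abelian subalgebras \cite{EP09}.

\appendix
\section{End of the proof of Proposition \ref{prop-irreducible}}
\label{app-polar}
We keep the notation of that proof. Thus $G$ is connected, $V$ and $W$ are irreducible, $\Lambda=\nu_x$ has dimension at least two, and $\g\Lambda\perp\Lambda$. We must show $\delta=0$. We first derive the decomposition of a polar representation and its reflections, both of which are standard \cite{PT87}.

For $y\in\Lambda$, the map $Ax\mapsto Ay$ is a well-defined operator on $\g x=\Lambda^\perp$. By \eqref{eq-sym} these operators are symmetric and commute. Let $\g x=\bigoplus_\alpha T_\alpha$ be the decomposition into joint eigenspaces. The $\alpha$ are linear functionals on $\Lambda$ with $\alpha(x)=1$, so they have distinct kernels. Put $\g_\alpha=\{A\in\g:Ax\in T_\alpha\}$. Then $\g=\sum\g_\alpha$, and
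$$Ay=\alpha(y)Ax\qquad\text{for }A\in\g_\alpha,\ y\in\Lambda.$$
It follows that $\g_\alpha$ is the Lie algebra of the pointwise stabilizer of $\ker\alpha$. Let $G_\alpha$ be the identity component of that stabilizer, and let $n_\alpha\in\Lambda$ be a unit normal to $\ker\alpha$.

If $z\in\ker\alpha$ lies in no other kernel, then $\nu_z=\Lambda\oplus T_\alpha$. The group $G_\alpha$ preserves this space, and hence preserves $C_\alpha=\R n_\alpha\oplus T_\alpha$. The orbit $G_\alpha n_\alpha$ has tangent space $T_\alpha$, so it is the whole unit sphere of $C_\alpha$. Choose $s_\alpha\in G_\alpha$ with $s_\alpha n_\alpha=-n_\alpha$. It acts on $\Lambda$ as the reflection in $\ker\alpha$. Hence it lies in $N$ and commutes with $L$. It also permutes the kernels, because their union is the set of points of $\Lambda$ whose orbits are not of maximal dimension.

Now let $\alpha\ne\beta$, $A\in\g_\alpha$ and $A'\in\g_\beta$. Taking $y\in\ker\alpha\setminus\ker\beta$ in \eqref{eq-swap} gives $\delta(A)A'x=0$. So $\delta(\g_\alpha)$ vanishes on $\Lambda\oplus T_\beta$. Consequently the three sets $\delta(\g_\beta)T_\beta$, $\delta(\g_\beta)V$ and $\delta(\g)T_\beta$ span the same subspace $W_\beta\subseteq W$. For $v\in T_\beta$, expanding the definition of $\delta$ gives
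$$A\,\delta(A')v=\delta([A,A'])v+\delta(A')Av+A'\delta(A)v-\delta(A)A'v.$$
The first two terms on the right lie in $W_\beta$. The last two vanish, because $v$ and $A'v$ lie in $C_\beta$. So $W_\beta$ is invariant under $G_\alpha$ for every $\alpha\ne\beta$.

Fix $\beta$. We claim that some $\alpha\ne\beta$ has $\alpha(n_\beta)\ne0$. Otherwise $\g n_\beta=T_\beta$, and the connected orbit $Gn_\beta$ would be the unit sphere of $C_\beta$. Then $C_\beta$ would be a proper invariant subspace of $V$, which is impossible.

For this $\alpha$ we have $s_\alpha\ker\beta=\ker\gamma$ with $\gamma\ne\beta$. So $s_\alpha\g_\beta s_\alpha^{-1}=\g_\gamma$, and
$$W_\beta=s_\alpha W_\beta=W_\gamma.$$
The space $W_\gamma$ is invariant under $G_\beta$. Thus $W_\beta$ is invariant under all of $\g$, and hence under $G$.

Finally, take a nonzero $z\in\ker\beta$. By \eqref{eq-defect}, $W_\beta$ is orthogonal to $Lz\ne0$. Since $W$ is irreducible, $W_\beta=0$. This holds for every $\beta$, so $\delta=0$. \qed

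\end{document}
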